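# Robust pricing of convex claims under a variance budget: jumps and an exponential clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a trader knows only that the sum of the squared norms of future price changes will not exceed $q^2$. We bound what jumps can add to the cost of hedging a convex claim, which may be path dependent and written on any number of assets. Under an integrability condition that all Lipschitz claims satisfy, the super-replication price is at most the highest continuous-path price, averaged over an exponentially distributed variance with mean $2q^2$. The gradient of this average hedges the claim on every admissible path. Calls on one asset attain the bound at every strike. For positively homogeneous (at-the-money) claims, jumps therefore raise the price by at most the sharp factor $\sqrt{\pi/2}$, whatever the dimension and the norm. The same comparison holds for minimax regret against any class of plans. We also give corrected versions for two classes of claims when the budget is on log returns. For convex Lipschitz European claims under a bound on the realized covariance matrix of $d$ assets, the exponential variable is replaced by the largest of $d$ independent copies.

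*JEL classification:* C73; D81; G13

*Keywords:* Regret minimization; Super-replication; Quadratic variation; Jumps; Exotic options; Convex order

## 1. Introduction

The theory of regret minimization that began with Hannan (1957) and Blackwell (1956) produces guarantees that hold along every sequence of outcomes. DeMarzo, Kremer and Mansour (2006, 2016; we call the later paper DKM) turned such guarantees into bounds on option prices. They assume only a budget $q^2$ for realized quadratic variation, so prices may jump and trading may be interrupted. The purpose is to learn, without a model, how far such events can move an option from its value under continuous paths.

For the European call, DKM give an explicit bound and a numerical recursion for the best bound. They also observe that a single jump can make a short-dated at-the-money call worth $\sqrt{\pi/2}$ times its Black–Scholes value. They leave other derivatives to future work. The recursion can be written down for each new payoff, but it must then be solved again, and it does not show how the answer relates to the continuous theory.

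We give such a relation for convex claims in general. Measure variation by price changes, in any norm. Let $V(F,q)$ be the cost of super-replicating the claim $F$ under the budget $q^2$. Let $B(F,\sigma)$ be its highest price in a continuous model with total variance at most $\sigma^2$. Under a mild integrability condition,

$$
B(F,q)\ \le\ V(F,q)\ \le\ \int_0^\infty B\big(F,q\sqrt{2t}\,\big)\,e^{-t}\,dt. \tag{1}
$$

Thus a trader is protected against all jumps within the budget if she prices and hedges as though paths were continuous and total variance were exponentially distributed.

The reason is that a jump can be written as an average. A jump whose size is the fraction $\alpha$ of the remaining volatility leaves the fraction $\sqrt{1-\alpha^2}$. An exponentially killed Brownian motion generates a mixture of states, some with full volatility and some with none. For a suitable barrier $b$, the mean displacement in this mixture is $\tanh b$ and the mean volatility is $1/\cosh b$. These are exactly $\alpha$ and $\sqrt{1-\alpha^2}$. Since the value of a convex claim is jointly convex in prices and volatility, the jump costs no more than the mixture.

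Our results are as follows.

1. Inequality (1) holds for every convex Lipschitz claim, and for other convex claims under condition (5) below. The hedge is a gradient strategy that does not depend on its own past performance (Propositions 1 and 4).
2. For positively homogeneous convex claims, $B\le V\le\sqrt{\pi/2}\,B$. The same inequalities bound minimax regret against an arbitrary class of plans (Proposition 5).
3. One-asset calls attain the upper bound at every strike, and lookbacks attain it in the limit of frequent fixing. No other valid law for the variance lowers the bound for any call (Proposition 6).
4. With DKM's budget on log returns, corrected bounds hold for two classes of claims of linear growth: increasing convex claims when $q<1$, and a class of one-stock claims when $q<2$ (Proposition 7).
5. Under a budget for the realized covariance matrix of $d$ assets, a convex Lipschitz European claim costs at most its Gaussian price with the covariance multiplied by twice the largest of $d$ independent standard exponentials (Proposition 9).

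### 1.1. Relationship to regret minimization and martingale inequalities

Pathwise guarantees and martingale inequalities are two forms of the same statement; see Beiglböck and Nutz (2014) and Rakhlin and Sridharan (2017). Sharp inequalities are usually proved by finding a special function for the payoff at hand (Burkholder, 1988; Osękowski, 2012). We use the same verification principle, but construct the function for all convex payoffs by one formula.

The closest sharp results are those of Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021). They maximize $E f(M_\infty)$ over real martingales with bounded square function when $f''$ is monotone, or rises and then falls. The one-asset call is a limiting case of that setting, and we use its value only to show sharpness. Our contribution is the comparison (1), which needs no condition on $f''$ beyond convexity and covers vectors and whole paths.

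Rakhlin and Sridharan (2017) obtain variation bounds for general function classes by symmetrization. Their bounds need no advance knowledge of the variation, while ours do, but they lose constants and, in general, logarithmic factors. Random horizons appear in the work of Gravin, Peres and Sivan (2016) on expert advice. Kobzar, Kohn and Wang (2020) use a Laplace transform to convert fixed-horizon potentials into random-horizon ones, and Proposition 2(iii) is their calculation without smoothness. In their problem the horizon really is random and the steps are small. We show that the transformed potential, rescaled by the remaining budget, also withstands large steps.

### 1.2. Relationship to the option pricing literature

Avellaneda, Levy and Parás (1995) and Lyons (1995) price derivatives when paths are continuous and volatility lies in a band. Mykland (2000) bounds cumulative variance instead, and $B$ is a price of that kind. Abernethy et al. (2012, 2013) recover Black–Scholes in adversarial games in which jumps vanish in the limit.

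With jumps that do not vanish, DKM bound calls, and Gofer and Mansour (2011) bound a family of exotic options through regret guarantees. We borrow two devices from DKM: paths that drift until a single crash, and the passage from log returns to returns for long positions.

Exponential maturities were used by Carr (1998) to approximate American options. Brownian motion at an exponential time also has one of the variance gamma laws of Madan and Seneta (1990). Here the exponential variable is neither an approximation nor an assumption about prices. It appears although the budget is known with certainty.

## 2. The exponential clock and price bounds

Throughout, $Z$ is standard normal and $\mathcal E$ is exponential with mean one, independent of $Z$. We put $R=\sqrt{2\mathcal E}$, so that the right side of (1) is $E\,B(F,qR)$.

### 2.1. A trading model with fixing dates

There are $d$ risky assets with prices $x_n\in\mathbb R^d$, where $x_0$ is given. The interest rate is zero. A claim has $m$ fixing dates, each preceded by $N$ trading periods. It pays

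$$F(x_N,x_{2N},\dots,x_{mN}),$$

where $F:(\mathbb R^d)^m\to\mathbb R$ is convex. Examples include Asian, lookback, forward-start, basket, spread and best-of options.

Fix a norm on $\mathbb R^d$, the absolute value if $d=1$, and fix $q>0$. A path is *admissible* if

$$
\sum_{n=1}^{mN}\|x_n-x_{n-1}\|^2\le q^2. \tag{2}
$$

A strategy chooses holdings $h_n\in\mathbb R^d$ as a function of $x_0,\dots,x_n$. Let $V^N(F,q)$ be the infimum of the amounts $c$ for which some strategy achieves

$$c+\sum_n h_n\cdot(x_{n+1}-x_n)\ge F$$

on every admissible path. Put $V=\sup_N V^N$.

Any strategy has zero expected gain against a martingale with finitely many paths. If all those paths are admissible, then

$$
E\,F\le V^N(F,q). \tag{3}
$$

### 2.2. Prices in continuous markets

A *continuous model* consists of a filtered probability space with a real Brownian motion $W$, a left-continuous adapted process $v_t\in\mathbb R^d$ with $\|v_t\|\le1$, and stopping times $\tau_1\le\dots\le\tau_m\le1$. The process $v$ chooses the direction of price movements, and the stopping times divide the variance among the fixing dates. With $Y_j=\int_0^{\tau_j}v\,dW$, define

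$$
B(F,\sigma)=\sup E\,F(x_0+\sigma Y_1,\dots,x_0+\sigma Y_m), \tag{4}
$$

where the supremum is over continuous models. The expectations are well defined because $F$ has an affine minorant.

The first half of (1) is a standard approximation.

**Proposition 1.** *For every convex $F$, $B(F,q)\le V(F,q)$.*

**Proof.** Fix a continuous model. Let $\theta_0=0$, and let $\theta_{i+1}$ be the first time after $\theta_i$ at which $W$ has moved by $N^{-1/2}$. Round $v_{\theta_i}$ to a point $\bar v_i$ in a fixed finite $1/N$-net of the unit ball. Set

$$
X_i=\sum_{l<i}\bar v_l\,(W_{\theta_{l+1}}-W_{\theta_l}),\qquad i_j=\min\{i:\theta_i\ge\tau_j\}\wedge N,\qquad i_0=0.
$$

Define prices by $x_{(j-1)N+l}=x_0+qX_{(i_{j-1}+l)\wedge i_j}$ for $0\le l\le N$. By optional sampling they form a martingale. It has finitely many paths. Each has at most $N$ nonzero moves, of norm at most $qN^{-1/2}$, and so is admissible.

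The differences $\theta_{i+1}-\theta_i$ are independent, with mean $1/N$ and variance $O(N^{-2})$. Hence $\max_{i\le N}|\theta_i-i/N|\to0$ in $L^2$. By left continuity and boundedness of $v$, the integrand that defines $X_{i_j}$ converges to $v_t1_{t\le\tau_j}$ in $L^2(dt\times dP)$. Thus $X_{i_j}\to Y_j$ in $L^2$. Now use (3), and apply Fatou's lemma to $F$ minus an affine minorant. □

For the upper bound we assume that

$$
E\,B(F,q'R)<\infty\quad\text{for some }q'>q. \tag{5}
$$

This holds for every Lipschitz $F$, since $B(F,\sigma)$ then grows at most linearly in $\sigma$.

We need prices after some fixings have occurred. Given past fixings $z=(z_1,\dots,z_k)$, a current price $x$ and $\sigma\ge0$, let

$$
u_k(z,x,\sigma)=\sup E\,F(z,\,x+\sigma Y_{k+1},\dots,x+\sigma Y_m),\qquad
U_k(z,x,\sigma)=E\,u_k(z,x,\sigma R). \tag{6}
$$

Then $U_0(x_0,q)=E\,B(F,qR)$ and $U_m(z,x,\sigma)=F(z)$. Second derivatives of convex functions are understood as measures.

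**Proposition 2.** *Assume (5).*

*(i) $U_k$ is jointly convex in $(z,x,\sigma)$, and finite for $\sigma<q'$.*

*(ii) $U_{k+1}((z,x),x,\sigma)\le U_k(z,x,\sigma)$.*

*(iii) Let $\|e\|=1$ and $0<\sigma\le q$. The functions $\varphi(y)=U_k(z,x+\sigma ye,\sigma)$ and $f(y)=U_k(z,x+\sigma ye,0)$ satisfy*

$$
\varphi''\le\varphi-f. \tag{7}
$$

**Proof.** For a fixed model, the expectation in (6) is jointly convex in $(z,x,\sigma)$. Suprema and averages preserve convexity. Restricting the supremum to models with $\tau_1=\dots=\tau_{k+1}=0$ gives (ii).

By (ii) and (5), $U_k$ is finite at $((x_0,\dots,x_0),x_0,q')$. It is also finite wherever $\sigma=0$. Every point with $\sigma<q'$ is a convex combination of the first point and a point with $\sigma=0$. This proves (i).

By Jensen's inequality, $u_k$ is smallest at $\sigma=0$. Being convex, it is nondecreasing in $\sigma$. Since $R$ is unbounded, (i) implies that $u_k$ is finite everywhere.

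For (iii), put $w_t(y)=u_k(z,x+\sigma ye,\sigma\sqrt t)$ and $P_hg(y)=E\,g(y+\sqrt hZ)$. We claim that

$$
w_{t+h}\ge P_hw_t. \tag{8}
$$

By Brownian scaling, $w_t$ is a supremum over models run on $[0,t]$ with volatility $\sigma$. Both $w_t$ and the value of each single model are finite convex functions of $y$, so they are continuous. Given $\varepsilon>0$, we can therefore cover the line by countably many intervals, on each of which a single model is $\varepsilon$-optimal. Use $v=e$ on $[0,h]$, and then continue with an independent copy of the model for the first interval containing $W_h$. This is a model on $[0,t+h]$ with value at least $P_hw_t-\varepsilon$ at $y=0$. A translation gives the same at every $y$, proving (8).

Now $\varphi=\int_0^\infty\frac12e^{-t/2}w_t\,dt$ and $w_t\ge f$. Splitting the integral at $h$ and using (8),

$$
\varphi\ge(1-e^{-h/2})f+e^{-h/2}P_h\varphi,
\qquad\text{so}\qquad
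P_h\varphi-\varphi\le(e^{h/2}-1)(\varphi-f).
$$

Taylor's formula for convex functions gives $P_h\varphi-\varphi=K_h*\varphi''$, where $K_h(y)=E(\sqrt hZ-|y|)^+$. The kernels $(2/h)K_h$ are probability densities that concentrate at zero as $h\to0$. Multiply the last inequality by $2/h$ and integrate against a nonnegative continuous function of compact support. Fatou's lemma then gives (7). □

### 2.3. A jump as an average

Inequality (7) concerns infinitesimal moves. The next result converts it into a statement about moves of finite size.

**Proposition 3.** *Let $\varphi,f:\mathbb R\to\mathbb R$ be convex and satisfy (7). Then $\varphi$ is differentiable. For each $\alpha\in[0,1]$, with $s=\sqrt{1-\alpha^2}$, there are numbers $b,c$ such that*

$$
sb+(1-s)c=\alpha,\qquad s\varphi(b)+(1-s)f(c)\le\varphi(0)+\alpha\varphi'(0). \tag{9}
$$

**Proof.** Since $0\le\varphi''\le\varphi-f$, the derivative $\varphi'$ is locally Lipschitz and $f\le\varphi$. For $\alpha=0$, take $b=0$.

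For $0<\alpha<1$, choose $b$ with $\tanh b=\alpha$. Then $s=1/\cosh b$. Two integrations by parts give

$$
\varphi(0)+\alpha\varphi'(0)=s\varphi(b)+\int_0^b s\sinh(b-y)\,\big(\varphi(y)-\varphi''(y)\big)\,dy.
$$

By (7), the integral is at least $\int_0^b s\sinh(b-y)f(y)\,dy$. The mass and first moment of the weight are

$$
s(\cosh b-1)=1-s,\qquad s(\sinh b-b)=\alpha-sb.
$$

Jensen's inequality gives (9) with $c=(\alpha-sb)/(1-s)$.

Finally, (9) and $f\le\varphi$ imply $f(\alpha)\le\varphi(0)+\alpha\varphi'(0)$ for $\alpha<1$. Letting $\alpha\uparrow1$ proves the case $\alpha=1$, with $c=1$. □

### 2.4. The hedging strategy

At period $n$, let $k=\lfloor n/N\rfloor$ be the number of fixings so far, and let $z$ list their values. The remaining volatility is

$$
\sigma_n=\Big(q^2-\sum_{l\le n}\|x_l-x_{l-1}\|^2\Big)^{1/2}.
$$

When $\sigma_n>0$ the trader holds

$$
h_n=\nabla_xU_k(z,x_n,\sigma_n). \tag{10}
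$$

When $\sigma_n=0$ prices can no longer move, and her holdings are irrelevant. We can now prove the main result.

**Proposition 4.** *Let $F$ be convex and satisfy (5). The gradient in (10) exists. Starting from capital $E\,B(F,qR)$, this strategy super-replicates $F$ on every admissible path, for every $N$. Hence*

$$
V(F,q)\le E\,B(F,qR).
$$

**Proof.** Suppress $k$ and $z$, and let $0<\sigma\le q$. By Propositions 2 and 3, the convex function $U(\cdot,\sigma)$ is differentiable along every line. It is therefore differentiable.

Consider a move $a$ with $\|a\|\le\sigma$. Write $a=\sigma\alpha e$ with $\|e\|=1$ and $\alpha\in[0,1]$. Apply Proposition 3 to the functions in Proposition 2(iii). The state after the move is

$$
\Big(x+a,\ \sqrt{\sigma^2-\|a\|^2}\Big)=s\,(x+\sigma be,\ \sigma)+(1-s)\,(x+\sigma ce,\ 0).
$$

Joint convexity and (9) give

$$
U\Big(x+a,\sqrt{\sigma^2-\|a\|^2}\Big)\le s\varphi(b)+(1-s)f(c)\le U(x,\sigma)+\nabla_xU(x,\sigma)\cdot a. \tag{11}
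$$

So if wealth is at least $U_k(z,x_n,\sigma_n)$ before a move, the same is true after it. By Proposition 2(ii), recording a fixing preserves this property. It holds at the start, and at the end it says that wealth is at least $U_m=F$. □

The strategy uses only the past fixings, the current prices and the unused budget. It is performance independent, as DKM argue that a good finite-horizon strategy should be. It does not need to know how many trading opportunities remain.

### 2.5. At-the-money claims and regret

Call $F$ *at the money* if the map $(y_1,\dots,y_m)\mapsto F(x_0+y_1,\dots,x_0+y_m)$ is positively homogeneous. Asian and basket options struck at the initial value of their underlying have this property. So do floating-strike lookbacks.

Regret gives another example. Regard $x_n-x_{n-1}$ as the vector of payoffs to $d$ actions in period $n$. A *plan* $p=(p_1,\dots,p_m)$ prescribes a mixed action for each block of $N$ periods. Given any nonempty class $\mathcal C$ of plans, the best payoff in hindsight is

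$$
F_{\mathcal C}(z)=\sup_{p\in\mathcal C}\sum_{j=1}^m p_j\cdot(z_j-z_{j-1}),\qquad z_0=x_0.
$$

A decision maker who uses mixed actions $h_n$ has regret $F_{\mathcal C}-\sum_nh_n\cdot(x_{n+1}-x_n)$. Constant plans give Hannan's regret.

**Proposition 5.** *For every convex at-the-money claim, in every dimension and norm,*

$$
B(F,q)\le V(F,q)\le\sqrt{\pi/2}\;B(F,q). \tag{12}
$$

*For $F=F_{\mathcal C}$, the same two quantities bound the supremum over $N$ of minimax regret under (2), and (10) guarantees the upper one.*

**Proof.** Such a claim is Lipschitz, and $B(F,\sigma)=\sigma B(F,1)$. Since $ER=\sqrt{\pi/2}$, (12) follows from Propositions 1 and 4.

A regret guarantee is a super-replication of $F_{\mathcal C}$, which gives the lower bound on regret. For the upper bound we must check that (10) is a mixed action. Adding $y$ to $x$ in (6) changes only the increment $z_{k+1}-z_k$. Therefore

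$$U_k(z,x+y,\sigma)\le U_k(z,x,\sigma)+\max_iy_i.$$

It follows that $h_n\cdot y\le\max_iy_i$ for all $y$, so $h_n$ is a probability vector. □

Thus jumps add less than 25.4% to the continuous-path price $B$ of any such claim.

### 2.6. Sharpness of the bound

**Proposition 6.** *Let $d=1$.*

*(i) For the call $F(z)=(z-K)^+$, with any strike $K$,*

$$
V(F,q)=E\,B(F,qR)=(x_0-K)^++\frac q2\,e^{-|x_0-K|/q}.
$$

*In particular, the constant in (12) is best possible.*

*(ii) Let $F_m(z)=g(\max\{x_0,z_1,\dots,z_m\})$, with $g$ convex, nondecreasing and Lipschitz. As $m\to\infty$, both $V(F_m,q)$ and $E\,B(F_m,qR)$ tend to $E\,g(x_0+q\mathcal E)$.*

*(iii) Suppose a random variable $\rho\ge0$ satisfies $V(F,q)\le E\,B(F,q\rho)$ for all calls. Then it gives no call a smaller bound than $R$ does. Unless $\rho$ has the law of $R$, it gives some call a strictly larger bound.*

**Proof.** By the Dambis–Dubins–Schwarz theorem, a real continuous martingale is a Brownian motion run at its quadratic variation (Revuz and Yor, 1999, Chapter V). So the $Y_j$ are values of a Brownian motion $\beta$ at stopping times bounded by one. By Jensen's inequality,

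$$
B(F,\sigma)=E\,F(x_0+\sigma Z)\qquad\text{when }d=m=1. \tag{13}
$$

Since $\max_{t\le1}\beta_t$ has the law of $|Z|$, we also have $B(F_m,\sigma)\le E\,g(x_0+\sigma|Z|)$. The variable $RZ$ has characteristic function $(1+\lambda^2)^{-1}$, and hence density $\frac12e^{-|y|}$. Together with Proposition 4, this gives the upper bounds in (i) and (ii).

For the lower bounds we use the crash paths of DKM's Proposition 10. Fix $L>0$ and a large $n$. Put $\delta=L/n$ and $a=(q^2-n\delta^2)^{1/2}$. For up to $n$ periods, the price rises by $\delta$ with probability $a/(a+\delta)$. Otherwise it falls by $a$ and stays there. This is an admissible martingale. As $n\to\infty$, its greatest height above $x_0$ converges in law to $\min\{q\mathcal E,L\}$. Taking $N=1$ and $m=n$ in (3), and then letting $L\to\infty$, proves (ii).

For a call with $K>x_0$, take $L=K-x_0$. Let each path that reaches $K$ make one further move of $\pm a$, with equal probabilities. The paths remain admissible, and the expected payoff tends to $(q/2)e^{-L/q}$. For $K=x_0$, use one move of $\pm q$. For $K<x_0$, reflect the construction and use put–call parity. This proves (i).

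The first assertion of (iii) follows from (i). If the bounds agree at all strikes, then $\rho Z$ and $RZ$ have the same law, where $\rho$ is taken independent of $Z$. Their characteristic functions then show that $\rho^2$ and $R^2$ have the same Laplace transform. □

For linear $g$, the upper bound in (ii) also follows from the maximal inequality of Dubins and Schwarz (1988).

## 3. Other measures of variation

### 3.1. Log returns

We now turn to DKM's convention. Stock prices are positive, and $x_n$ denotes the vector with coordinates $\ln(S_n^i/S_0^i)$. The budget (2) applies to the log returns $r_n=x_n-x_{n-1}$. We assume the norm satisfies $|a_i|\le\|a\|$ for all $a$ and $i$.

A claim $G$ depends on the stock prices at the fixing dates. Let $C(G,q)$ be its super-replication price, again as a supremum over $N$. Let $P(G,S,t)$ be its highest expected payoff over continuous models in which stock $i$ has, at fixing $j$, the price

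$$
S^i\exp\Big(\sqrt t\,Y_j^i-\frac t2\int_0^{\tau_j}(v_u^i)^2\,du\Big).
$$

For a convex European claim on one stock, the argument for (13) shows that this is the Black–Scholes price with total variance $t$. Let $\zeta=q^2R^2$, which is exponential with mean $2q^2$.

**Proposition 7.** *Suppose $G$ grows at most linearly.*

*(i) If $G$ is convex and nondecreasing in the stock prices, and $q<1$, then*

$$
C(G,q)\le E\,P\big(G,e^{\zeta/2}S_0,\zeta\big).
$$

*(ii) Let $d=1$, $G\ge0$ and $q<2$. Suppose that $G$, divided by the square root of the last fixing, is convex in the log prices. Then*

$$
C(G,q)\le\kappa\,E\,P(G,S_0,\kappa\zeta),\qquad\kappa=\frac1{1-q^2/4}.
$$

**Proof.** (i) The function $F(z)=G(S_0e^{z_1},\dots,S_0e^{z_m})$, with operations taken coordinatewise, is convex and nondecreasing. Since $|v^i|\le1$, monotonicity gives

$$B(F,\sigma)\le P\big(G,e^{\sigma^2/2}S_0,\sigma^2\big).$$

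By linear growth, the right side is $O(e^{\sigma^2/2})$. Thus (5) holds when $q<1$.

The functions $U_k$ are nondecreasing in $x$, so $h_n\ge0$. Invest $h_n^i$ dollars in stock $i$. Because $e^r-1\ge r$, the gain is at least $h_n\cdot r_{n+1}$. Proposition 4 completes the proof.

(ii) Put $F(z)=e^{-z_m/2}G(S_0e^{z_1},\dots,S_0e^{z_m})$, which is convex and nonnegative. In a continuous model, change measure with the density

$$\exp\Big(-\frac\sigma2Y_m-\frac{\sigma^2}8\int_0^{\tau_m}v_u^2\,du\Big).$$

By Girsanov's theorem, under the new measure the prices $S_0e^{\sigma Y_j}$ are of the kind used to define $P$. Since $G\ge0$,

$$
B(F,\sigma)\le e^{\sigma^2/8}P(G,S_0,\sigma^2). \tag{14}
$$

Linear growth makes $P(G,S_0,\cdot)$ bounded, so (5) holds when $q<2$.

We keep wealth above $e^{x/2}U$, where $U=U_k(z,x,\sigma)\ge0$. To do so, invest $e^{x/2}(U/2+U_x)$ dollars in the stock. After a log return $r$, wealth is at least

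$$
e^{x/2}\big[U+(U/2+U_x)(e^r-1)\big]=e^{(x+r)/2}\big[U\cosh(r/2)+2U_x\sinh(r/2)\big].
$$

For $r\ne0$, let $\lambda=\sinh(r/2)/(r/2)$, so that $1\le\lambda\le\cosh(r/2)$. The last bracket is at least $\lambda(U+rU_x)$. By (11), $U+rU_x$ is at least the new value of $U$, which is nonnegative. So the wealth bound is preserved by each move, and by Proposition 2(ii) it is preserved at each fixing.

Final wealth is at least $e^{z_m/2}F=G$. Using (14),

$$
C(G,q)\le E\,B(F,qR)\le E\big[e^{\zeta/8}P(G,S_0,\zeta)\big]=\kappa\,E\,P(G,S_0,\kappa\zeta). \tag{15}
$$

□

Part (i) covers Asian, lookback, basket and best-of calls. Part (ii) covers any finite maximum of nonnegative linear combinations of cash and the fixings. It also covers calls and puts. For the call, with $\ell=\ln(K/S_0)$,

$$F(z)=2\sqrt{S_0K}\,\big[\sinh((z-\ell)/2)\big]^+.$$

We can evaluate the first bound in (15) using (13), for the call when $\ell\ge0$ and for the put when $\ell<0$. Combining the result with put–call parity and the lower bound in DKM's Proposition 10, the call price $C$ satisfies

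$$
\tanh\frac q2\;\exp\Big(-\frac{|\ell|}{2\tanh(q/2)}\Big)\ \le\ \frac{C-(S_0-K)^+}{\sqrt{S_0K}}\ \le\ \frac{q/2}{1-q^2/4}\;e^{-|\ell|/q}.
$$

At $q=10\%$, the at-the-money price therefore lies between 4.995% and 5.013% of the stock price. DKM's explicit gradient bound is 7.33%, and the Black–Scholes price is 3.99%.

### 3.2. Realized covariance

Return to price changes $a_n=x_n-x_{n-1}$, and replace (2) by

$$
\sum_na_na_n^{\top}\preceq\Sigma, \tag{16}
$$

where $\Sigma$ is a given positive semidefinite matrix. A jump now uses up variance only in its own direction, so there can be $d$ separate crashes. We will see that it is enough to take $d$ clocks and wait for the last.

Let $\Lambda_d$ be the largest of $d$ independent standard exponentials, with $\Lambda_0=0$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^d$. For a convex Lipschitz function $F:\mathbb R^d\to\mathbb R$ and a Euclidean unit vector $e$, put $\Pi=I-ee^\top$ and

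$$
\Phi(x)=E\,F\big(x+\sqrt{2\Lambda_d}\,\xi\big),\qquad
\Phi^e(x)=E\,F\big(x+\sqrt{2\Lambda_{d-1}}\,\Pi\xi\big).
$$

The following inequality takes the place of Proposition 2(iii).

**Proposition 8.** *Along every line parallel to $e$, $\ \partial_e^2\Phi\le\Phi-\Phi^e$.*

**Proof.** For $d=1$, $\Phi$ is the convolution of $F$ with $\frac12e^{-|y|}$, and equality holds.

Let $d\ge2$. The density of $\Lambda_d$ is $p(t)=de^{-t}(1-e^{-t})^{d-1}$. Put

$$w=p+p'=d(d-1)e^{-2t}(1-e^{-t})^{d-2}\ge0.$$

Since $p(0)=0$,

$$
p(T)=\int_0^Te^{t-T}w(t)\,dt,\qquad\int_0^T(1-e^{t-T})w(t)\,dt=(1-e^{-T})^d. \tag{17}
$$

Let $\gamma_t$ be the centered normal density with variance $2t$, so that $\partial_t\gamma_t=\gamma_t''$. Fix $x$ and define

$$
g(y,t)=\tfrac12E\big[F(x+ye+\sqrt{2t}\,\Pi\xi)+F(x-ye+\sqrt{2t}\,\Pi\xi)\big].
$$

Write $g_0(t)=g(0,t)$ and $\psi=g-g_0$. By convexity, $\psi\ge0$ and $g$ is nondecreasing in $t$. Also $\Phi^e(x)=E\,g_0(\Lambda_{d-1})$.

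We may differentiate $\Phi$ twice through the Gaussian density, because $\int|\gamma_t''|=O(1/t)$ and $p(t)=O(t)$ near zero. This gives

$$
\Phi(x)-\partial_e^2\Phi(x)=E\,g_0(\Lambda_d)+\int_{\mathbb R}\int_0^\infty\psi(y,t)\,\partial_t\Gamma(y,t)\,dt\,dy, \tag{18}
$$

where, for $y\ne0$,

$$
\Gamma(y,T)=\int_0^Tp(t)\big(\gamma_t-\partial_t\gamma_t\big)(y)\,dt=\int_0^Tw(t)\big(\gamma_t(y)-e^{t-T}\gamma_T(y)\big)\,dt.
$$

The second expression comes from integration by parts and (17).

The derivative $\partial_t\Gamma(y,t)$ has the sign of $4t^2+2t-y^2$. Moreover $\Gamma(y,0)=0$ and $\Gamma(y,\infty)>0$. Hence there is $t_1=t_1(y)$ such that $\Gamma(y,\cdot)$ is negative on $(0,t_1)$, vanishes at $t_1$, and increases afterwards. Drop the nonnegative integral over $t>t_1$ and integrate by parts. Since $d_t\psi\ge-dg_0$,

$$
\int_0^\infty\psi\,\partial_t\Gamma\,dt\ \ge\ \int_0^{t_1}(-\Gamma)\,d_t\psi\ \ge\ -\int_0^\infty\Gamma^-(y,T)\,dg_0(T), \tag{19}
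$$

where $\Gamma^-=\max\{-\Gamma,0\}$.

It remains to bound $\int\Gamma^-(y,T)\,dy$. For $t<T$ and $y=\sqrt{2T}Z$,

$$
\frac{\gamma_t(y)}{\gamma_T(y)}\ge\exp\Big(-\frac{T-t}{t}\cdot\frac{Z^2}2\Big).
$$

Since $\Pr(Z^2/2>u)\le e^{-u}$, we may replace $Z^2/2$ by $\mathcal E$ to obtain

$$
\int\big(\gamma_T-e^{T-t}\gamma_t\big)^+dy\le E\Big(1-e^{(T-t)(1-\mathcal E/t)}\Big)^+=e^{-t}\,\frac{T-t}T\le e^{-t}\,\frac{1-e^{t-T}}{1-e^{-T}}.
$$

The last step uses the concavity of $1-e^{-u}$. Multiply by $w(t)e^{t-T}$, integrate over $(0,T)$, and use (17):

$$
\int\Gamma^-(y,T)\,dy\le e^{-T}(1-e^{-T})^{d-1}=\Pr(\Lambda_d>T)-\Pr(\Lambda_{d-1}>T).
$$

By (19), the double integral in (18) is therefore at least $E\,g_0(\Lambda_{d-1})-E\,g_0(\Lambda_d)$. This proves the inequality. □

Let $V^N(x,\Sigma)$ be the super-replication price of $F(x_N)$, starting from $x$, under (16).

**Proposition 9.** *For every convex Lipschitz $F$,*

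$$
E\,F\big(x+\Sigma^{1/2}\xi\big)\ \le\ \sup_NV^N(x,\Sigma)\ \le\ E\,F\big(x+\sqrt{2\Lambda_d}\,\Sigma^{1/2}\xi\big). \tag{20}
$$

**Proof.** For the lower bound, make $n$ independent moves $\pm n^{-1/2}\Sigma^{1/2}e_i$ for each coordinate vector $e_i$. Then use (3) and the central limit theorem.

For the upper bound, a linear change of variables reduces the problem to $\Sigma=I$. We use induction on $d$, starting from the trivial case $d=0$. For fixed $d$ we use induction on $N$, starting from $V^0=F\le\Phi$.

Suppose the first move is $\alpha e$, where $e$ is a unit vector and $0\le\alpha\le1$. By Proposition 8, we may apply Proposition 3 to $\varphi(y)=\Phi(x+ye)$ and $f(y)=\Phi^e(x+ye)$. This supplies $s,b,c$ and shows that $\Phi$ is differentiable. The remaining budget is $I-\alpha^2ee^\top=A^2$, where $A=sI+(1-s)\Pi$. We claim that

$$
V^{N-1}(x+\alpha e,A^2)\le s\,V^{N-1}(x+be,I)+(1-s)\,V^{N-1}(x+ce,\Pi). \tag{21}
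$$

For $s=0$ this is an identity. For $s>0$, transform each later move $a_n$ into $\eta_n=A^{-1}a_n$. The moves $\eta_n$ satisfy the budget $I$, the moves $\Pi\eta_n$ satisfy the budget $\Pi$, and

$$a_n=s\eta_n+(1-s)\Pi\eta_n.$$

So the actual price is an average of two fictitious prices, started at $x+be$ and $x+ce$. Hedge $F$ along each fictitious path, and combine the hedges with weights $s$ and $1-s$. The gains are linear in $a_n$, so the combination is a trading strategy. By convexity of $F$ it super-replicates. This proves (21).

A path with budget $\Pi$ stays in a hyperplane. The two induction hypotheses therefore bound the right side of (21) by

$$s\Phi(x+be)+(1-s)\Phi^e(x+ce).$$

By (9), this is at most $\Phi(x)+\nabla\Phi(x)\cdot\alpha e$. Holding $\nabla\Phi(x)$ in the first period thus gives $V^N(x,I)\le\Phi(x)$. □

For $d=1$ this is the sharp bound of Section 2. For an at-the-money claim, (20) limits the ratio of the robust price to the Gaussian price to $E\sqrt{2\Lambda_d}\le\sqrt{2H_d}$, where $H_d=E\Lambda_d=1+\frac12+\dots+\frac1d$.

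Growth with $d$ cannot be avoided. Take $F(x)=\max_ix_i$, initial prices zero and $\Sigma=I$. Run the crash paths of Proposition 6 independently in each coordinate, one coordinate at a time. Their realized covariance is diagonal and at most $I$. In the limit, the terminal coordinates are independent copies of $\mathcal E-1$. The robust price is therefore at least $H_d-1$, while the Gaussian price is at most $\sqrt{2\ln d}$. So the factor $\sqrt{2H_d}$ is within a factor $2+o(1)$ of the best possible.

## 4. Concluding remarks

For convex claims under a budget on price changes, the cost of jumps is controlled by prices from the continuous theory. The same distribution of variance works for every payoff, dimension and norm, and it is already forced by the call.

**Use in trading.** Both the price bound and the hedge come from a one-dimensional average of continuous-path prices, so no optimization over jumps is needed. For path-dependent claims, or for several assets under a norm budget, $B$ may still require solving a control problem. For European claims under a covariance budget, the price bound (20) needs only Gaussian integration.

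**Limits of the comparison.** Convexity cannot be dropped. A digital option that pays when $x_N\ge x_0+q$ costs at least $1/2$, as one move of $\pm q$ shows. Its averaged continuous price is only $\Pr(R|Z|\ge1)=1/e$. Nor is the upper bound exact for every convex claim: the payoff $(x_N-x_0)^2$ costs $q^2$, while (1) gives $2q^2$.

**Open questions.** We have not determined the best asymptotic factor under a covariance budget, or extended (20) to path-dependent claims. The bounds for log returns include corrections that we do not claim to be optimal. It would also be useful to know which clock replaces the exponential one when single jumps are capped below $q$.

## References

Abernethy, J., Bartlett, P., Frongillo, R., Wibisono, A., 2013. How to hedge an option against an adversary: Black–Scholes pricing is minimax optimal. In: Advances in Neural Information Processing Systems 26, pp. 2346–2354.

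Abernethy, J., Frongillo, R., Wibisono, A., 2012. Minimax option pricing meets Black–Scholes in the limit. In: Proceedings of the 44th ACM Symposium on Theory of Computing.

Avellaneda, M., Levy, A., Parás, A., 1995. Pricing and hedging derivative securities in markets with uncertain volatilities. Appl. Math. Finance 2, 73–88.

Beiglböck, M., Nutz, M., 2014. Martingale inequalities and deterministic counterparts. Electron. J. Probab. 19. arXiv:1401.4698.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pac. J. Math. 6, 1–8.

Burkholder, D.L., 1988. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 75–94.

Carr, P., 1998. Randomization and the American put. Rev. Financ. Stud. 11, 597–626.

DeMarzo, P., Kremer, I., Mansour, Y., 2006. Online trading algorithms and robust option pricing. In: Proceedings of the 38th ACM Symposium on Theory of Computing, pp. 477–486.

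DeMarzo, P., Kremer, I., Mansour, Y., 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. J. Econ. Theory 163, 410–434.

Dubins, L.E., Schwarz, G., 1988. A sharp inequality for sub-martingales and stopping-times. Astérisque 157–158, 129–145.

Gofer, E., Mansour, Y., 2011. Pricing exotic derivatives using regret minimization. In: Proceedings of the 4th Symposium on Algorithmic Game Theory.

Gravin, N., Peres, Y., Sivan, B., 2016. Towards optimal algorithms for prediction with expert advice. In: Proceedings of the 27th ACM–SIAM Symposium on Discrete Algorithms. arXiv:1409.3040.

Hannan, J., 1957. Approximation to Bayes risk in repeated play. In: Contributions to the Theory of Games 3. Princeton University Press, pp. 97–139.

Kobzar, V.A., Kohn, R.V., Wang, Z., 2020. New potential-based bounds for the geometric-stopping version of prediction with expert advice. In: Mathematical and Scientific Machine Learning. arXiv:1912.03132.

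Lyons, T.J., 1995. Uncertain volatility and the risk-free synthesis of derivatives. Appl. Math. Finance 2, 117–133.

Madan, D.B., Seneta, E., 1990. The variance gamma (V.G.) model for share market returns. J. Bus. 63, 511–524.

Mykland, P., 2000. Conservative delta hedging. Ann. Appl. Probab. 10, 664–683.

Osękowski, A., 2012. Sharp Martingale and Semimartingale Inequalities. Birkhäuser.

Rakhlin, A., Sridharan, K., 2017. On equivalence of martingale tail bounds and deterministic regret inequalities. In: Conference on Learning Theory. arXiv:1510.03925.

Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, third ed. Springer.

Stolyarov, D., Vasyunin, V., Zatitskiy, P., Zlotnikov, I., 2021. Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.
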